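# Consensus at Infinity: The Limit of Representation Consensus in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedReCo gives each client its own feature extractor and penalizes the squared distance between the client's features and the server's. The penalty weight $\lambda$ is meant to trade personalization against sharing. We ask where this training ends, and find that the trade-off disappears in the limit. For ReLU networks of any depth, the stationary points do not depend on $\lambda>0$. For linear representations with generic data and invertible local covariances, we determine the long-time behavior of the gradient flow for every $\lambda$ and almost every initialization. Each client converges to its purely local least-squares solution, at the exact order $t^{-1/2}$. The extractors nevertheless reach consensus, because they become singular while the heads grow like $t^{1/4}$. The leading constants are critical values of a limit problem that contains neither $\lambda$ nor the learning rates. Although every term of the objective is a square, the optimal value of this problem at width $k$ lies between the least-absolute-deviation errors of ranks $k$ and $k-1$.

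## 1 INTRODUCTION

Personalized federated learning (FL) trains one model per client and tries to improve each model with the data of the others. A common design splits the model into a feature extractor $u$ and a prediction head $v_i$. With $M$ clients and local losses $f_i$, exact sharing of the extractor (Collins et al., 2021; Pillutla et al., 2022) gives

$$\min_{u,\{v_i\}}\ \sum_{i=1}^M f_i(u,v_i).\tag{1}$$

The paper *Consensus Optimization at Representation* [FedReCo] relaxes (1). Client $i$ keeps an extractor $u_i$, the server keeps $u_0$, and their features $h$ are compared on the client's $N$ inputs. Up to a factor $M$, the objective is

$$F=\sum_{i=1}^M f_i(u_i,v_i)+R,\qquad R=\frac{\lambda}{2N}\sum_{i=1}^M\sum_{j=1}^N\|h(x_{ij};u_i)-h(x_{ij};u_0)\|^2.\tag{2}$$

One expects local training for small $\lambda$, problem (1) for large $\lambda$, and a compromise in between. The existing analysis shows that the gradient of $F$ becomes small, but does not identify the resulting models. This leads to our first question:

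*Q1: Which compromise between local training and exact sharing does representation consensus reach?*

We will see that it reaches none, and that the parameters escape to infinity. A second question follows:

*Q2: What does the server learn along the escape?*

Our contributions are the following.

- For deep networks, every stationary point of (2) has exact consensus and is also stationary for purely local training (Sec. 4).
- For linear representations, we prove convergence to the local solutions from almost every initialization, with sharp rates. We need no balanced, small or warm start (Sec. 5.1).
- We identify the implicit bias of the escape, and bound its optimal value on both sides by least-absolute-deviation (LAD) fits (Sec. 5.2).
- For a single feature we classify the limits. There are exactly $2^M$, and each solves an explicit convex program (Sec. 6.2).

## 2 RELATED WORKS

**Shared and Similar Representations.** Collins et al. (2021) prove that FedRep recovers an exactly shared linear representation. Chua et al. (2021), Duan & Wang (2023) and Tian et al. (2025) give statistical guarantees for approximately shared ones. Their estimators control the scale through norm constraints, orthonormality, or penalties on the predictors themselves. Objective (2) has no such control.

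**Symmetry and Divergence.** It is well known in sparse coding that rescaling can evade a penalty on features (Olshausen & Field, 1997). Without a penalty, the same rescaling gives the conservation laws of Arora et al. (2018) and Du et al. (2018). Our matrix $S$ in Appendix B is their conserved quantity, which becomes monotone here. Ordinary linear networks have bounded gradient trajectories (Josz & Li, 2023), whereas Razin & Cohen (2020) and Gallon et al. (2022) construct regression problems whose trajectories diverge. The saddle avoidance theorem of Lee et al. (2019) concerns convergent trajectories. In its place we use the classical method of indefinite quadratic forms (Lewowicz, 1980).

**Implicit Bias and Robustness.** You et al. (2020) and Liu et al. (2022) obtain robust fits from squared losses by adding factorized variables to absorb corruptions. In (2) the heads play this role without being designed for it. Lerman & Maunu (2018) fit LAD subspaces by explicit reweighting.

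The closest analysis is that of Lyu & Li (2020). From it we take the idea that a nearly monotone normalized margin forces a diverging trajectory toward stationary points of a limit problem. Our setting differs in three ways: 1) the loss is a non-homogeneous polynomial, not an exponential-type loss of a homogeneous network; 2) only part of the parameters diverges, at a polynomial rate; 3) we do not assume that a small loss has been reached, but prove it for almost every initialization.

## 3 MOTIVATION AND PROBLEM STATEMENT

### 3.1 LARGE HEADS WEAKEN THE PENALTY

In the *linear model*, $h(x;u_l)=B_l^\top x$ with $B_l\in\mathbb R^{d\times k}$, the heads are $v_i\in\mathbb R^k$, and the loss is half the mean squared error. Throughout, $i,j\in[M]$ index clients, and $l\in\{0,\dots,M\}$ includes the server.

Suppose that the empirical second-moment matrix $\Sigma_i$ of client $i$'s inputs is invertible, and let $w_i$ be its local least-squares solution. Write $\langle a,a'\rangle_i=a^\top\Sigma_ia'$ and $\|D\|_i^2=\operatorname{tr}(D^\top\Sigma_iD)$. Unmarked norms are Euclidean or Frobenius. After dropping an additive constant,

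$$F=\frac12\sum_i\|B_iv_i-w_i\|_i^2+R,\qquad R=\frac\lambda2\sum_i\|B_i-B_0\|_i^2.\tag{3}$$

Minimizing over the local extractors leaves

$$\frac12\sum_i\frac{\lambda}{\lambda+\|v_i\|^2}\,\|w_i-B_0v_i\|_i^2 .$$

This is problem (1) with a weight for each client, and a client can lower its weight by enlarging its head. In particular $\inf F=0$. This alone does not tell us what training does, since a gradient trajectory can stall at infinity above the infimum (Josz & Li, 2023).

### 3.2 REPRESENTATION CONSENSUS FLOW

We study the vanishing step size limit of FedReCo,

$$\dot v_i=-\nabla_{v_i}F,\qquad \dot u_l=-\eta_l\nabla_{u_l}F.\tag{4}$$

The constants $\eta_l>0$ are arbitrary. They account for different learning rates and numbers of local steps. Let $\theta$ collect all parameters. Then (4) is the gradient flow of $F$ for the norm

$$|\theta|^2=\sum_i\|v_i\|^2+\sum_l\eta_l^{-1}\|u_l\|^2 .$$

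Inner products of full parameter vectors refer to this norm. If $F$ is nonsmooth, gradients mean Clarke subgradients, and solutions are absolutely continuous curves that satisfy (4) almost everywhere.

## 4 EXACT CONSENSUS IN DEEP NETWORKS

**Assumption 1** (Scalable features). The losses $f_i\ge0$ and the features are locally Lipschitz in the parameters and definable in an o-minimal structure. Each $u_l$ has a block $A_l$ such that multiplying $A_l$ by $c>0$ multiplies the features by $c$. Each $v_i$ has a block $W_i$ such that $f_i$ is invariant under $(A_i,W_i)\mapsto(cA_i,W_i/c)$.

This covers ReLU networks with squared or cross-entropy loss. Take $A_l$ to be the weights and biases of the last extractor layer, and $W_i$ the first weight matrix of the head.

**Theorem 1** (Exact consensus). *Suppose that Assumption 1 holds and $\lambda>0$. A point is stationary for $F$ if and only if it has $R=0$ and is stationary for $\sum_if_i$. Moreover, every solution of (4) satisfies $\frac1T\int_0^TR\,dt\to0$.*

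The proof is in Appendix A. No stationary point balances a nonzero local gradient against a nonzero consensus gradient. If the local conditions are incompatible with exact consensus, the flow cannot converge.

## 5 CONVERGENCE ANALYSIS

We now consider the linear model (3), and write $V=[v_1,\dots,v_M]$.

**Assumption 2** (Generic data). We have $1\le k<\min\{d,M\}$ and $\Sigma_i\succ0$ for all $i$. In addition:

- (a) any $k+1$ of the vectors $w_i$ are linearly independent;
- (b) any $\min\{d,M\}$ of the vectors $\Sigma_iw_i$ are linearly independent;
- (c) $\langle w_i,w_j\rangle_i\ne0$ for all $i,j$.

Conditions (a)–(c) exclude a proper algebraic set of $(w_1,\dots,w_M)$, and this tuple is a surjective linear image of the labels. They therefore hold almost surely whenever the labels have a joint density given the inputs. The true tasks may be identical or unrelated.

### 5.1 THE LIMIT OF THE CLIENTS

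**Theorem 2** (Convergence to local training). *Suppose that Assumption 2 holds, and fix any $\lambda,\eta_0,\dots,\eta_M>0$. For Lebesgue-almost every initialization there is $\psi>0$ such that, as $t\to\infty$,*

$$\max_i\|B_iv_i-w_i\|=\Theta(t^{-1/2}),\qquad F\sim R\sim\frac\psi4\sqrt{\frac\lambda t},\qquad \|V\|^2\sim2\psi\sqrt{\lambda t}.\tag{5}$$

*Every extractor $B_l$ stays bounded, and its $k$-th singular value is $O(t^{-1/4})$. The same conclusions hold for every initialization with $F<F_*:=\frac12\min_i\|w_i\|_i^2$.*

The proof is in Appendix B.

The disagreement between extractors has order $t^{-1/4}$, and the largest head has order $t^{1/4}$. Their product has order one, and it carries the part of each local solution that the server does not represent. A small consensus penalty is therefore no evidence that the predictors share a representation.

### 5.2 THE IMPLICIT BIAS OF THE SERVER

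Define the shared predictors and rescaled heads by

$$p_i(t)=B_0v_i,\qquad z_i(t)=(4\lambda t)^{-1/4}v_i .$$

Let $P$ and $Z$ have these columns, and let $X=\binom PZ\in\mathbb R^{(d+k)\times M}$. The limit problem is

$$\Psi^*=\inf_{\operatorname{rank}X\le k}\Psi(X),\qquad \Psi(X)=\frac12\sum_i\Big(\|z_i\|^2+\frac{\|w_i-p_i\|_i^2}{\|z_i\|^2}\Big),\tag{6}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. We call a feasible $X$ *stationary* if there are vectors $\gamma_i\in\mathbb R^d$ such that

$$w_i-p_i=\|z_i\|^2\gamma_i,\qquad X^\top\mathcal G=0,\qquad \mathcal GX^\top=0,\tag{7}$$

where $\mathcal G$ has columns $\big(-\Sigma_i\gamma_i,\ (1-\|\gamma_i\|_i^2)z_i\big)$. If no $z_i$ vanishes, then $\mathcal G=\nabla\Psi(X)$, and (7) is the usual first-order condition at fixed rank. If $z_i=0$, then $\gamma_i$ is a multiplier for the constraint $p_i=w_i$.

Finally, define the LAD error of rank $r$ by $\ell_r=\min_{\operatorname{rank}P\le r}\sum_i\|w_i-p_i\|_i$.

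**Theorem 3** (Implicit bias). *Suppose that Assumption 2 holds.*

1. *On every trajectory covered by Theorem 2, $X(t)$ is bounded for $t\ge1$. Along a set of times of density one, all its limit points are stationary for (6) and have $\Psi(X)=\psi$.*
2. *Thus $\psi\ge\Psi^*$. For every $\varepsilon>0$, a nonempty open set of initializations has $\psi\le\Psi^*+\varepsilon$.*
3. *We have $\ell_k\le\Psi^*\le\ell_{k-1}$.*

The proof is in Appendix C.

Without the rank constraint on the stacked matrix, minimizing over $z_i$ would give $\|z_i\|^2=\|w_i-p_i\|_i$. Each squared residual would then be weighted by its inverse length, as in iteratively reweighted least squares. The heads must encode both the shared predictors and these weights. Part 3 says that the weights cost at most one feature.

## 6 EXAMPLES

### 6.1 NOISY CLIENTS WITH A COMMON REPRESENTATION

Let the inputs be independent standard Gaussian vectors, with $N\ge d+2$ and $k<\min\{d,M\}$. Client $i$ has labels $\langle w_i^*,x\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Draw the initialization independently from any density. Theorem 2 and the standard risk formula for least squares give

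$$\mathbb E\lim_{t\to\infty}\|B_iv_i-w_i^*\|^2=\frac{\sigma^2d}{N-d-1}.$$

This holds for every $\lambda$ and $M$, even if all $w_i^*$ are equal. By comparison, for diverse tasks in a common $k$-dimensional subspace, with signal and noise of constant order, the squared error $\tilde O\big(\frac kN+\frac{dk}{MN}\big)$ is attainable (Tian et al., 2025).

### 6.2 A SINGLE FEATURE

**Corollary 1.** *Suppose that Assumption 2 holds with $k=1$. For each sign pattern $\pi\in\{\pm1\}^M$, the strictly convex program*

$$\min_{\beta\in\mathbb R^d,\ \pi_ia_i>0}\ \frac12\sum_i\big(a_i^{-2}+\|a_iw_i-\beta\|_i^2\big)\tag{8}$$

*has a unique minimizer $(\beta^\pi,a^\pi)$. For almost every initialization there is a $\pi$ such that*

$$(4\lambda t)^{-1/4}v_i\to1/a_i^\pi,\qquad(4\lambda t)^{1/4}B_0\to\beta^\pi .$$

*Each of the $2^M$ patterns occurs on a nonempty open set of initializations.*

The proof is in Appendix D. Here the whole representation vanishes, and the rescaled limit depends on the initialization only through the final signs of the heads.

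## 7 CONCLUSIONS

When features can be rescaled, the weight of a quadratic consensus penalty does not affect the stationary points. In the linear model, training reaches consensus and purely local predictors together, and the server's fit is governed by an LAD-type problem.

These results concern the continuous-time flow without weight decay, and they do not exclude a benefit from early stopping. Theorems 2 and 3 require $N\ge d$. We leave open the case of singular covariances, the effect of a fixed step size, and the convergence of $X(t)$ for $k\ge2$.

## REFERENCES

- [FedReCo] Consensus optimization at representation: Improving personalized federated learning via data-centric regularization.
- Arora, Cohen, Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Chua, Lei, Lee. How fine-tuning allows for effective meta-learning. NeurIPS, 2021.
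- Collins, Hassani, Mokhtari, Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
- Davis, Drusvyatskiy, Kakade, Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
- Du, Hu, Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- Duan, Wang. Adaptive and robust multi-task learning. Ann. Statist., 2023.
- Gallon, Jentzen, Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641, 2022.
- Josz, Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536, 2023.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.
- Lerman, Maunu. Fast, robust and non-convex subspace recovery. Inf. Inference, 2018.
- Lewowicz. Lyapunov functions and topological stability. J. Differential Equations, 1980.
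- Liu, Zhu, Qu, You. Robust training under label noise by over-parameterization. ICML, 2022.
- Lyu, Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Olshausen, Field. Sparse coding with an overcomplete basis set. Vision Research, 1997.
- Pillutla et al. Federated learning with partial model personalization. ICML, 2022.
- Razin, Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- Tian, Gu, Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. JMLR, 2025.
- You, Zhu, Qu, Ma. Robust recovery via implicit bias of discrepant learning rates for double over-parameterization. NeurIPS, 2020.

## A PROOF OF THEOREM 1

Replacing every $A_l$ by $cA_l$ and every $W_i$ by $W_i/c$ changes $F$ to $\sum_if_i+c^2R$. Let $\zeta(\theta)$ have blocks $W_i$ and $-A_l$, and zeros elsewhere. Differentiating at $c=1$ gives $dF[\zeta]=-2R$ wherever $F$ is differentiable. Taking limits and convex combinations extends this identity to every Clarke subgradient.

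Hence stationary points have $R=0$. At any zero of $R$ we have $\partial R=\{0\}$, since $R$ is the squared norm of a locally Lipschitz map that vanishes there. So $\partial F=\partial\sum_if_i$ at such a point, which proves the equivalence.

For a locally Lipschitz definable function, every subgradient trajectory satisfies $\dot F=-|\dot\theta|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8). Thus $|\dot\theta|$ is square integrable, and $L_T:=\int_0^T|\dot\theta|\,dt=o(\sqrt T)$. Since $2R=\langle\dot\theta,\zeta\rangle\le|\dot\theta||\theta|$, we get

$$2\int_0^TR\,dt\le(|\theta(0)|+L_T)L_T=o(T).\qquad\square$$

## B PROOF OF CONVERGENCE

### B.1 PROOF OUTLINE OF THEOREM 2

Put $\hat w_i=B_iv_i$, $\rho_i=w_i-\hat w_i$ and $D_i=B_i-B_0$. The flow is

$$\dot v_i=B_i^\top\Sigma_i\rho_i,\qquad\dot B_i=\eta_i\Sigma_i(\rho_iv_i^\top-\lambda D_i),\qquad\dot B_0=\eta_0\lambda\sum_i\Sigma_iD_i.\tag{9}$$

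We track the quantities

$$g=|\dot\theta|,\qquad s=1+\|V\|,\qquad b=1+\max_l\|B_l\|,\qquad\epsilon=\sqrt R+g,$$

$$S=VV^\top-\sum_l\eta_l^{-1}B_l^\top B_l,\qquad Q=\operatorname{tr}S,\qquad\Delta=g^2|\theta|^2-4R^2 .$$

Since $\dot F=-g^2$, we have $|\theta(t)-\theta(0)|\le\sqrt{tF(0)}$, so the solution exists for all $t\ge0$. The quantities $\rho_i$, $\hat w_i$ and $D_i$ are bounded. From (9),

$$\lambda D_i=\rho_iv_i^\top+O(g),\qquad\sum_i\Sigma_i\rho_iv_i^\top=O(g),\qquad\|\rho_i\|\|v_i\|\lesssim\epsilon.\tag{10}$$

In (10) and Lemmas 1 and 2, constants depend only on the data, $\lambda$, the rates, an upper bound on $F(0)$ and a lower bound on $S(0)$. In Lemma 3 they may depend on the trajectory.

**Lemma 1.** *We have $\dot S\succeq0$, $\dot Q=4R$ and $\Delta\ge0$. Moreover,*

$$b^2\lesssim1+s\sqrt R,\qquad s^2\lesssim1+\max\{Q,0\},\tag{11}$$

$$R\lesssim g^{2/3}+g^{4/3}s^{2/3},\tag{12}$$

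$$\tfrac{d}{dt}g^2\le Cg^2\max_i\|\rho_i\|.\tag{13}$$

The next lemma shows that, when the gradient is small, each predictor is close to either its local solution or zero. For $\mathcal D\subseteq[M]$, put $F_{\mathcal D}=\frac12\sum_{i\in\mathcal D}\|w_i\|_i^2$.

**Lemma 2.** *There is $\delta>0$ with the following property. At any time with $gs\le\delta$, let $\mathcal D=\{i:\|\hat w_i\|_i<\frac14\|w_i\|_i\}$. Then $\epsilon\lesssim g^{1/3}$, and*

$$\sum_{i\in\mathcal D}\|\hat w_i\|+\sum_{j\notin\mathcal D}\|\rho_j\|\lesssim R+gb,\tag{14}$$

$$|F-F_{\mathcal D}-R|\lesssim R^2+g\epsilon\lesssim g^{4/3}.\tag{15}$$

*If $\mathcal D=\emptyset$, then $s\sqrt R\gtrsim1$. If $\mathcal D\ne\emptyset$, then $\epsilon\|v_j\|\gtrsim1$ for every $j\notin\mathcal D$. If $|\mathcal D|>d$, then $\|B_0\|\lesssim\epsilon$.*

**Lemma 3.** *For every initialization, $gs\to0$, and the set $\mathcal D$ is eventually constant. The function $\Delta$ is integrable, and for large $t$,*

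$$b\lesssim1,\qquad s\lesssim t^{1/4},\qquad\epsilon\lesssim t^{-1/4}.$$

*If $\mathcal D\ne[M]$, then $g=o(t^{-1/4})$, and there is $\psi>0$ with*

$$F-F_{\mathcal D}\sim R\sim\tfrac\psi4\sqrt{\lambda/t},\qquad\|V\|^2\sim Q\sim2\psi\sqrt{\lambda t}.$$

**Lemma 4.** *The initializations whose final set $\mathcal D$ is nonempty form a null set.*

We now deduce Theorem 2. By Lemma 4, $\mathcal D=\emptyset$ for almost every initialization. This also holds if $F(0)<F_*$, since $F\to F_{\mathcal D}$. Lemma 3 then gives the last two statements in (5) and the boundedness of the extractors. If $v_j$ is a largest head at time $t$, then

$$\frac{\|B_lv_j\|}{\|v_j\|}\le\frac{\|\hat w_j\|}{\|v_j\|}+\|B_l-B_j\|\lesssim t^{-1/4},$$

which bounds the $k$-th singular value.

It remains to estimate $\rho_i$. On $I=[t-\sqrt t,t]$, the asymptotics of $F$ give $\int_Ig^2=o(t^{-1/2})$. By (14) and Cauchy–Schwarz, $\int_I\max_i\|\rho_i\|\lesssim1$. Hence (13) gives $g(t)^2\lesssim g(t')^2$ for all $t'\in I$. Averaging over $I$ yields

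$$g=o(t^{-1/2}).\tag{16}$$

Now (14) gives $\|\rho_i\|\lesssim t^{-1/2}$. The matching lower bound follows from $\sqrt R\lesssim s\max_i\|\rho_i\|+g$, a consequence of (10). $\square$

### B.2 PROOF OF LEMMA 1

Differentiate $S$ using (9). The terms containing $\rho_i$ cancel, leaving

$$\dot S=2\lambda\sum_iD_i^\top\Sigma_iD_i .$$

So $\dot S\succeq0$ and $\dot Q=4R$. For $\zeta=(V,-B_0,\dots,-B_M)$ we have $|\zeta|=|\theta|$ and $\langle\dot\theta,\zeta\rangle=\dot Q/2=2R$. Cauchy–Schwarz gives $\Delta\ge0$.

Monotonicity of $S$ gives $\eta_0^{-1}B_0^\top B_0\preceq VV^\top+CI$. Multiply by $B_0$ on the left and $B_0^\top$ on the right, and take traces:

$$\|B_0\|^4\lesssim\|B_0V\|^2+\|B_0\|^2 .$$

Since $B_0v_i=\hat w_i-D_iv_i$, we have $\|B_0V\|\lesssim1+s\sqrt R$. This proves the first bound in (11). It implies $\|V\|^2\le Q+Cs$, which gives the second.

For (12), note that $\langle\dot v_i,v_i\rangle=\langle\rho_i,\hat w_i\rangle_i$. This number is bounded in absolute value both by $g\|v_i\|$ and by $C\|\rho_i\|$. By (10), the geometric mean of the two bounds is $O(\sqrt{g\epsilon})$. Therefore

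$$2R=\langle\dot\theta,\zeta\rangle\lesssim\sqrt{g\epsilon}+gb\lesssim g^{1/2}R^{1/4}+g+gs^{1/2}R^{1/4}.$$

Comparing $R$ with the largest term, and using $g\le g^{2/3}+g^{4/3}$, gives (12).

Finally, for a direction $\xi$ with head blocks $\nu_i$ and extractor blocks $Y_l$,

$$\nabla^2F[\xi,\xi]=\sum_i\Big(\|Y_iv_i+B_i\nu_i\|_i^2+\lambda\|Y_i-Y_0\|_i^2-2\langle\rho_i,Y_i\nu_i\rangle_i\Big).$$

This is at least $-C|\xi|^2\max_i\|\rho_i\|$. Since $\frac d{dt}g^2=-2\nabla^2F[\dot\theta,\dot\theta]$, we obtain (13). $\square$

### B.3 PROOF OF LEMMA 2

Take $\delta\le1$. By (12), $\epsilon\lesssim g^{1/3}$. By (11),

$$b^2\epsilon^2\lesssim\epsilon^2+s\epsilon^3\lesssim\delta^{2/3}.$$

Hence $\|\rho_i\|\|\hat w_i\|\le b\|\rho_i\|\|v_i\|\lesssim\delta^{1/3}$. Since $\rho_i+\hat w_i=w_i\neq0$, for small $\delta$ we have

$$\rho_i=w_i+O(\delta^{1/3})\quad(i\in\mathcal D),\qquad\hat w_j=w_j+O(\delta^{1/3})\quad(j\notin\mathcal D).$$

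The conditions of Assumption 2 persist, with uniform constants, under small perturbations of these vectors. Also, (10) gives $\|v_i\|\lesssim\epsilon$ for $i\in\mathcal D$, and

$$\sum_i\Sigma_i\rho_i\hat w_i^\top=\Big(\sum_i\Sigma_i\rho_iv_i^\top\Big)B_0^\top+\sum_i\Sigma_i\rho_iv_i^\top D_i^\top=O(gb+\epsilon^2).\tag{17}$$

Note that $gb+\epsilon^2\lesssim R+gb$.

**Case $\mathcal D=\emptyset$.** By (a), choose $\delta_1>0$ such that any $k+1$ of the $w_j$ remain independent after perturbations of size at most $2\delta_1$. Take $\delta$ small enough that $\|\rho_j\|\le\delta_1$, and let $J=\{j:\|D_jv_j\|\le\delta_1\}$.

For $j\in J$, the vector $B_0v_j$ is within $2\delta_1$ of $w_j$. Since $\operatorname{rank}B_0\le k$, we have $|J|\le k<M$. For $j\notin J$ we have $\|D_j\|\|v_j\|>\delta_1$. This gives $s\sqrt R\gtrsim1$, and

$$\|\rho_j\|\lesssim\|\rho_j\|\|v_j\|\|D_j\|\lesssim\epsilon^2 .$$

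Move these terms to the right side of (17). The remaining $\hat w_j$, $j\in J$, are uniformly independent, so (14) follows.

**Case $\mathcal D\ne\emptyset$.** For all $i$ and $l$,

$$B_l^\top\Sigma_i\rho_i=\dot v_i+(B_l-B_i)^\top\Sigma_i\rho_i=O(\epsilon).\tag{18}$$

For $i\in\mathcal D$ and $j\notin\mathcal D$, condition (c) and (18) give

$$1\lesssim|\langle\rho_i,\hat w_j\rangle_i|\lesssim\epsilon\|v_j\|.$$

By (10), it follows that $\|\rho_j\|\lesssim\epsilon^2$.

If $|\mathcal D|\le d$, the vectors $\Sigma_i\rho_i$, $i\in\mathcal D$, are uniformly independent by (b), and (17) gives (14). If $|\mathcal D|>d$, some $d$ of them form a uniformly conditioned basis. Then (18) gives $\|B_l\|\lesssim\epsilon$ for all $l$. So $\|\hat w_i\|\lesssim\epsilon^2$ on $\mathcal D$, and (14) holds again.

**The objective.** For $i\in\mathcal D$,

$$\tfrac12\|\rho_i\|_i^2-\tfrac12\|w_i\|_i^2=-\langle\dot v_i,v_i\rangle-\tfrac12\|\hat w_i\|_i^2 .$$

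Thus $|F-F_{\mathcal D}-R|\lesssim g\epsilon+(R+gb)^2$ in both cases. Finally, $g^2b^2\lesssim g^2+g(gs)\sqrt R\lesssim g\epsilon$, which proves (15). $\square$

### B.4 PROOF OF LEMMA 3

Let $F_\infty=\lim F$ and $G=F-F_\infty\ge0$. By (13),

$$g(t)^2\lesssim\int_{t-1}^tg^2\le G(t-1),\tag{19}$$

so $g\to0$. All times below are sufficiently large.

**Step 1: decay of $G$.** At times with $gs\le\delta$, Lemma 2 gives $|F-F_{\mathcal D}|\lesssim g^{2/3}\to0$. There are finitely many values $F_{\mathcal D}$. So at these times $F_{\mathcal D}=F_\infty$ and $G\lesssim g^{2/3}$. At the other times, $g^2>\delta^2/s^2\gtrsim1/t$. Hence, for some $c>0$,

$$-\dot G\ge c\min\{G^3,1/t\}.$$

Choose a large $t_1$ with $G(t_1)<c$, and then $K>\max\{c^{-1/2},G(t_1)\sqrt{t_1}\}$. At a first time $t>t_1$ with $G=Kt^{-1/2}$, we would have $-\dot G>G/t$. But $Kt^{-1/2}$ decreases only at rate $G/(2t)$ there, so $G$ cannot reach it from below. Therefore $G\lesssim t^{-1/2}$.

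**Step 2: growth of the heads.** We now have $\int_t^{2t}g^2\lesssim t^{-1/2}$. Use (12), the bound $s\lesssim\sqrt t$, and Hölder's inequality:

$$Q(2t)-Q(t)\lesssim\int_t^{2t}g^{2/3}+t^{1/3}\int_t^{2t}g^{4/3}\lesssim t^{1/2}+t^{1/3}.$$

Summing over dyadic intervals and applying (11) gives $s\lesssim t^{1/4}$. By (19), $g\lesssim t^{-1/4}$. So $gs\lesssim1$, and (12) gives $R\to0$.

**Step 3: convergence of $GQ$.** Direct differentiation gives

$$\frac d{dt}(GQ)+\Delta=g^2(|\theta|^2-Q)+4R(G-R).\tag{20}$$

The first term on the right is $O(g^2b^2)=O(g^2t^{1/4})$, which is integrable by a dyadic sum.

The second term is at most $Cg^2$. When $gs\le\delta$, this follows from (15) and $R\lesssim g^{2/3}$. Otherwise, $4R(G-R)\le G^2\lesssim1/t\lesssim g^2$.

The right side of (20) is thus bounded above by a nonnegative integrable function $\phi$. So $GQ+\int\Delta-\int\phi$ is nonincreasing. Since $GQ$ is bounded and $\Delta\ge0$, it follows that $\Delta$ is integrable and that $GQ$ has a finite limit $\kappa$.

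**Step 4: pointwise estimates.** We have $\int_{t-1}^tg^2|\theta|^2=\int_{t-1}^t(\Delta+4R^2)\to0$. Also, $s$ changes by $o(1)$ on $[t-1,t]$. Hence (19) gives $gs\to0$, and Lemma 2 applies at all large times.

Since $R\to0$, (15) gives $R\lesssim G+g^2\lesssim t^{-1/2}$. Thus $\epsilon\lesssim t^{-1/4}$, and $b\lesssim1$ by (11). By (14), each $\hat w_i$ approaches the set $\{0,w_i\}$. By continuity, $\mathcal D$ is eventually constant.

Suppose that $\mathcal D\ne[M]$. The lower bounds in Lemma 2 give $s\gtrsim t^{1/4}$, so $g=o(t^{-1/4})$. Then (15) gives $G-R=o(t^{-1/2})$, and

$$\tfrac d{dt}Q^2=8RQ\to8\kappa .$$

Since $Q\sim\|V\|^2\gtrsim\sqrt t$, we have $\kappa>0$. Therefore $Q\sim\sqrt{8\kappa t}$ and $G\sim R\sim\kappa/Q$. Setting $\psi=\sqrt{2\kappa/\lambda}$ finishes the proof. $\square$

### B.5 PROOF OF LEMMA 4

Fix $\mathcal D\ne\emptyset$. In this proof, $i$ ranges over $\mathcal D$ and $j$ over its complement. Let $\tau(t)=t^{1/4}$ if $\mathcal D\neq[M]$, and $\tau=1$ otherwise. Define

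$$\omega=\tau g+\sqrt R+\sum_i(\|v_i\|+\|\hat w_i\|)+\sum_j(\|\rho_j\|+\|v_j\|^{-1})+\mathbf 1_{\{|\mathcal D|>d\}}\|B_0\|.$$

By (10) and Lemmas 2 and 3, a trajectory with final set $\mathcal D$ has $\omega\to0$, $b\lesssim1$ and $s\lesssim\tau$.

For integers $K,n\ge1$, let $E_{K,n}$ be the set of states at time $n$ whose forward solutions satisfy

$$b\le K,\qquad s\le K\tau,\qquad\omega\le\omega_K\qquad\text{for all }t\ge n.$$

We will choose $\omega_K\in(0,1]$ small, and the constants $C_K$ below do not depend on this choice. Each $E_{K,n}$ is closed. The time-$n$ flow map is a local diffeomorphism, so preimages of null sets are null. It therefore suffices to show that $E_{K,n}$ is null.

**Step 1: the difference of two solutions.** Take solutions $\theta,\theta'$ starting in $E_{K,n}$. Let $\xi=\theta-\theta'$, with head blocks $\nu_m$ and extractor blocks $Y_l$. Define a self-adjoint operator $\mathcal H(t)$ by the quadratic form

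$$\langle\xi,\mathcal H\xi\rangle=\sum_j\|Y_jv_j+B_j'\nu_j\|_j^2+\sum_i\big(\|B_0\nu_i\|_i^2-2\langle w_i,Y_i\nu_i\rangle_i\big)+\lambda\sum_{m=1}^M\|Y_m-Y_0\|_m^2 .$$

We claim that

$$|\dot\xi+\mathcal H\xi|\le C_K\omega_K|\xi|,\qquad\|\dot{\mathcal H}\|_{\rm op}\le C_K\omega_K.\tag{21}$$

The differences of $\nabla_{B_j}f_j$ and $\nabla_{v_j}f_j$ between the two solutions are exactly

$$\Sigma_j(Y_jv_j+B_j'\nu_j)v_j^\top-\Sigma_j\rho_j'\nu_j^\top,\qquad B_j'^\top\Sigma_j(Y_jv_j+B_j'\nu_j)-Y_j^\top\Sigma_j\rho_j .$$

The first term in each expression belongs to $\mathcal H$, and the second is $O(\omega_K|\xi|)$.

For $i\in\mathcal D$, use the same identities with primed and unprimed coefficients exchanged. Then replace $v_i'$ by $0$, $B_i$ by $B_0$, and $\rho_i,\rho_i'$ by $w_i$. The error is at most $C_K\omega_K|\xi|$. The penalty is quadratic and contributes no error. This proves the first bound in (21).

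The entries of $\mathcal H$ are polynomials of degree at most two in $v_j,B_j',B_0$. So $\|\dot{\mathcal H}\|_{\rm op}\le C_K\tau(g+g')$, which proves the second bound.

**Step 2: a spectral gap.** The form is nonnegative when all $\nu_i$, $i\in\mathcal D$, vanish. Hence $\mathcal H$ has at most $k|\mathcal D|$ negative eigenvalues. We construct a subspace of this dimension on which it is uniformly negative.

Let $\nu=(\nu_i)_{i\in\mathcal D}$ be arbitrary. If $|\mathcal D|\le d$, use (b) to choose vectors $e_i$ with $\langle w_i,e_{i'}\rangle_i=\mathbf 1_{\{i=i'\}}$ on $\mathcal D$, and put

$$Y_0=\Lambda\sum_ie_i\nu_i^\top B_0^\top B_0,\qquad\Lambda=\max_m\|\Sigma_m\|_{\rm op}.$$

If $|\mathcal D|>d$, put $Y_0=0$. In both cases set

$$\nu_j=0,\qquad Y_j=Y_0\Big(I-\frac{v_jv_j^\top}{\|v_j\|^2}\Big),\qquad Y_i=Y_0+\lambda^{-1}w_i\nu_i^\top .$$

Then $Y_jv_j=0$. Since $\|B_0v_j\|/\|v_j\|\le\|\hat w_j\|/\|v_j\|+\|D_j\|\le C_K\omega_K$, we also have $\|Y_j-Y_0\|\le C_K\omega_K\|\nu\|$.

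The total contribution of client $i$ to the form is

$$\|B_0\nu_i\|_i^2-2\langle w_i,Y_0\nu_i\rangle_i-\lambda^{-1}\|w_i\|_i^2\|\nu_i\|^2 .$$

If $|\mathcal D|\le d$, the first two terms equal $\|B_0\nu_i\|_i^2-2\Lambda\|B_0\nu_i\|^2\le0$. Otherwise they are $O(\omega_K^2\|\nu_i\|^2)$.

The constructed vector has norm at most $C_K\|\nu\|$. So there is $\mu>0$, independent of $\omega_K$, such that $\langle\xi,\mathcal H\xi\rangle\le-2\mu|\xi|^2$ on this subspace once $\omega_K$ is small. By the min-max principle, $\mathcal H$ has $k|\mathcal D|$ eigenvalues at most $-2\mu$, and the rest are nonnegative. Thus $T=(\mathcal H+\mu I)^{-1}$ has operator norm at most $1/\mu$ and has a negative eigenvalue.

**Step 3: measure zero.** Let $q=\langle\xi,T\xi\rangle$ for $\xi=\theta-\theta'$. Using (21) and $\dot T=-T\dot{\mathcal H}T$,

$$\dot q\le2\mu q-2|\xi|^2+C_K\omega_K|\xi|^2\le2\mu q$$

for small $\omega_K$. So $e^{-2\mu t}q$ is nonincreasing. It tends to zero, because $\xi$ grows at most polynomially. Hence $q(n)\ge0$ for every pair of points of $E_{K,n}$.

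Suppose that $E_{K,n}$ has positive measure, and take a Lebesgue density point $\theta$. Every unit vector is a limit of $(\theta-\theta')/|\theta-\theta'|$ with $\theta'\to\theta$ in $E_{K,n}$. By continuity, the operator $T(n)$ of the pair $(\theta,\theta)$ is positive semidefinite. This contradicts Step 2. $\square$

## C PROOF OF THEOREM 3

### C.1 STATIONARITY

Put $\gamma_i(t)=2\sqrt{t/\lambda}\,\rho_i$. By Theorem 2, the vectors $\gamma_i$, $z_i$ and $p_i=\hat w_i-D_iv_i$ are bounded for $t\ge1$. Every row of $X$ lies in the row space of $V$, so $\operatorname{rank}X\le k$.

Since $\Delta$ is integrable, $\frac1T\int_0^Tt\Delta(t)\,dt\to0$. As $\Delta\ge0$, it follows that $t\Delta(t)\to0$ along a set $\mathcal T$ of density one. With $\zeta$ as in Appendix B.2,

$$\Big|\dot\theta-\frac{2R}{|\theta|^2}\zeta\Big|^2=\frac{\Delta}{|\theta|^2},\qquad\frac{2R}{|\theta|^2}\sim\frac1{4t}.$$

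Hence $\dot v_i=v_i/(4t)+o(t^{-3/4})$ along $\mathcal T$.

Take a sequence of times in $\mathcal T$, tending to infinity, on which $X$ converges. Pass to a subsequence on which every $\gamma_i$ converges. By (10) and (16),

$$w_i-p_i=\rho_i+D_iv_i=\|z_i\|^2\gamma_i+o(1),\qquad\sum_i\Sigma_i\gamma_iv_i^\top=o(1).$$

In the limit, the first relation gives the first condition in (7). The second, with the boundedness of $B_0$, gives $\mathcal G_PX^\top=0$, where $\mathcal G_P$ is the upper block of $\mathcal G$. Next, (9), (10) and (16) give

$$\langle\dot v_i,v_j\rangle=\langle\rho_i,p_j\rangle_i+\lambda^{-1}\|\rho_i\|_i^2\langle v_i,v_j\rangle+o(t^{-1/2}).$$

Multiplying by $2\sqrt{t/\lambda}$ and taking the limit,

$$\langle\gamma_i,p_j\rangle_i=(1-\|\gamma_i\|_i^2)\langle z_i,z_j\rangle .$$

This is $X^\top\mathcal G=0$. For the lower block $\mathcal G_Z$, it follows that $Z^\top\mathcal G_ZX^\top=X^\top\mathcal GX^\top=0$. The columns of $\mathcal G_Z$ lie in the range of $Z$, on which $Z^\top$ is injective. So $\mathcal G_ZX^\top=0$, and (7) holds.

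Finally, (10) and (16) give

$$R=\tfrac14\sqrt{\lambda/t}\,\Big(\sum_i\|\gamma_i\|_i^2\|z_i\|^2+o(1)\Big).$$

By (5), both $\sum_i\|\gamma_i\|_i^2\|z_i\|^2$ and $\sum_i\|z_i\|^2$ equal $\psi$ in the limit. Hence $\Psi(X)=\psi$.

### C.2 THE OPTIMAL VALUE IS APPROACHED

Consider initializations with $F(0)<F_*/2$ and $S(0)\succ0$. On this open set, the constants of Lemmas 1 and 2 are uniform. Along the resulting trajectories, $Q>0$, $F_\infty=0$, and the set $\mathcal D$ of Lemma 2 is always empty.

We bound the right side of (20), where now $G=F$. By (11), $b^2\lesssim1+Fs^2\lesssim1+FQ$. If $gs\le\delta$, then $4R(F-R)\lesssim g^2$ by Lemma 2. Otherwise,

$$4R(F-R)\le F^2\le F^2g^2s^2/\delta^2\lesssim g^2(1+FQ).$$

So $\frac d{dt}(FQ)\le Cg^2(1+FQ)$. Since $FQ\to\lambda\psi^2/2$, integration gives

$$1+\tfrac\lambda2\psi^2\le\big(1+F(0)Q(0)\big)e^{CF(0)}.\tag{22}$$

Choose a feasible $X$ with $\Psi(X)<\Psi^*+\varepsilon/2$. We may assume that $Z$ has rank $k$ and no zero column. To see this, write $P=L_1A$ and $Z=L_2A$ with $A\in\mathbb R^{k\times M}$. If $z_i=0$, then $p_i=w_i\neq0$, so column $i$ of $A$ is nonzero. Perturbing $L_2$ to an invertible matrix therefore makes every $z_i$ nonzero. It changes $\Psi$ arbitrarily little, because the terms with a vanishing denominator had zero numerators. Now $\Psi$ is continuous at $X$, and we can perturb $A$ to rank $k$.

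Write $P=LZ$. For large $\alpha$, initialize at

$$v_i=\alpha z_i,\qquad B_0=L/\alpha,\qquad D_i=(w_i-p_i)v_i^\top/\|v_i\|^2 .$$

Then $\rho_i=0$, $F(0)=O(\alpha^{-2})$ and $S(0)\succ0$. By the arithmetic-geometric mean inequality,

$$F(0)Q(0)\le\frac\lambda2\Big(\sum_i\frac{\|w_i-p_i\|_i^2}{\|z_i\|^2}\Big)\Big(\sum_i\|z_i\|^2\Big)\le\frac\lambda2\Psi(X)^2 .$$

For large $\alpha$, (22) gives $\psi\le\Psi^*+\varepsilon$ on a neighborhood of this initialization.

### C.3 COMPARISON WITH LEAST ABSOLUTE DEVIATIONS

For feasible $X$, the arithmetic-geometric mean inequality gives $\Psi(X)\ge\sum_i\|w_i-p_i\|_i\ge\ell_k$.

Conversely, take $P$ attaining $\ell_{k-1}$ and set $z_i=\|w_i-p_i\|_i^{1/2}(1,0,\dots,0)^\top$. Then $\operatorname{rank}X\le k$ and $\Psi(X)=\ell_{k-1}$. $\square$

## D PROOF OF COROLLARY 1

Consider a trajectory covered by Theorem 2. For $k=1$ we have $\|B_i\|\lesssim t^{-1/4}$ and $B_iv_i\to w_i\ne0$. So every $|z_i(t)|$ is eventually bounded below by a positive constant, and the signs of the heads settle on a pattern $\pi$.

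At a limit point along $\mathcal T$, the rank constraint gives $p_i=z_i\beta$ for some $\beta\in\mathbb R^d$. By (7), $(\beta,z)$ is a critical point of

$$\tfrac12\sum_i\big(z_i^2+\|w_i/z_i-\beta\|_i^2\big).$$

With $a_i=1/z_i$, this is (8). Its second derivative in a direction $(\beta',a')$ is

$$\sum_i\big(3a_i^{-4}a_i'^2+\|a_i'w_i-\beta'\|_i^2\big),$$

which is positive unless the direction is zero. So the critical point is the unique minimizer for the pattern $\pi$, and $z_i\to1/a_i^\pi$ along $\mathcal T$.

Since $\mathcal T$ has density one, every large $t$ has some $t'\in\mathcal T$ with $|t-t'|=o(t)$. By Cauchy–Schwarz and $F\lesssim t^{-1/2}$, we get $\|V(t)-V(t')\|=o(t^{1/4})$. Hence $z_i\to1/a_i^\pi$ along all times.

By (9) and (16), $\sum_i\Sigma_i(B_i-B_0)=o(t^{-1/2})$. Since $B_i=\hat w_i/v_i$,

$$(4\lambda t)^{1/4}B_0\to\Big(\sum_i\Sigma_i\Big)^{-1}\sum_ia_i^\pi\Sigma_iw_i=\beta^\pi .$$

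Finally, no head vanishes on the open, forward invariant set $\{F<F_*\}$, so signs are preserved there. This set contains every sign pattern: take $v_i=\alpha\pi_i$, $B_i=w_i/v_i$ and $B_0=0$ with $\alpha$ large. Thus each pattern occurs on a nonempty open set, and the argument above also proves that each program (8) has a minimizer. $\square$
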